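\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\renewcommand{\L}{\mathbb{L}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of third order convergence\\ for underdamped Langevin MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the error bounds of
Scott, O'Kane, Jelin\v{c}i\v{c} and Foster for QUICSORT, a discretisation of the
underdamped Langevin diffusion. If the potential is strongly convex on $\R^d$
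and its first $k\in\{1,2,3\}$ derivatives are Lipschitz, these bounds give a
discretisation error of $O(d^{k/2}h^k)$ at step size $h$, uniformly in time.
In place of high order stochastic Taylor expansions, we linearise the force once,
about the path of a particle that feels only friction. The order of the method
then comes from a single quadrature error, and contractivity comes from a
comparison with an Euler step. The proof needs less friction than the original
and doubles the decay rate in the third order bound. It also applies to the
earlier SORT method, whose convergence rates had been conjectured.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to sample from a density $p(x)\propto e^{-f(x)}$ on $\R^d$ is to
simulate the underdamped Langevin diffusion (ULD),
\begin{equation}\label{eq:ULD}
dx_t=v_t\,dt,\qquad dv_t=-\gamma v_t\,dt+g(x_t)\,dt+\sigma\,dB_t .
\end{equation}
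Here $\gamma,u>0$ are parameters, $g:=-u\nabla f$ is the force,
$\sigma:=\sqrt{2\gamma u}$ and $B$ is a Brownian motion in $\R^d$. The measure
$\pi\propto\exp(-f(x)-|v|^2/(2u))$ is stationary for \eqref{eq:ULD}
\citep[Proposition 6.1]{pavliotis}, so an accurate discretisation yields a Markov
Chain Monte Carlo (MCMC) algorithm for $p$.

Non-asymptotic guarantees are known for many discretisations, among them the
exponential Euler scheme \citep{cheng,drd}, the randomised midpoint method
\citep{shenlee}, and the OBABO and UBU splittings \citep{monmarche,ssz}.
\citet{lyu} give a unified treatment of several schemes of order at most two.
\citet{flo} reached order three with a ``shifted ODE'', assuming that this ODE is
solved exactly. \citet{sojf} then proved third order convergence for the following
explicit scheme. To state it, let
\[
\phi(t):=\frac{1-e^{-\gamma t}}{\gamma},\qquad
\psi(t):=\int_0^t\phi(s)\,ds,\qquad
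\lambda_\pm:=\frac{3\pm\sqrt3}{6}.
\]

\begin{definition}[QUICSORT]\label{def:Q}
Fix a step size $h>0$, and let $W_n,H_n,K_n$ be the Gaussian vectors obtained from
$B$ in Section \ref{sec:WHK}. Put $\xi_n:=\sigma(W_n-12K_n)/h$. One step from
$(X_n,V_n)$ is
\begin{align*}
V_n^{(1)}&:=V_n+\sigma(H_n+6K_n),\\
X_n^{(1)}&:=X_n+\phi(\lambda_-h)V_n^{(1)}+\psi(\lambda_-h)\xi_n,\\
X_n^{(2)}&:=X_n+\phi(\lambda_+h)V_n^{(1)}+\psi(\lambda_+h)\xi_n
   +h\phi(h/3)\,g(X_n^{(1)}),\\
X_{n+1}&:=X_n+\phi(h)V_n^{(1)}+\psi(h)\xi_n
   +\tfrac h2\big[\phi(\lambda_+h)g(X_n^{(1)})+\phi(\lambda_-h)g(X_n^{(2)})\big],\\
V_{n+1}&:=e^{-\gamma h}V_n^{(1)}+\phi(h)\xi_n
   +\tfrac h2\big[e^{-\gamma\lambda_+h}g(X_n^{(1)})
   +e^{-\gamma\lambda_-h}g(X_n^{(2)})\big]-\sigma(H_n-6K_n).
\end{align*}
\end{definition}

Our aim is a simpler proof of their global error bound (Theorem
\ref{thm:global} below), which has the following consequence for sampling.

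\begin{theorem}[Convergence in the 2-Wasserstein distance]\label{thm:W2}
Let $k\in\{1,2,3\}$. Suppose that $f$ is $m$-strongly convex, that $\nabla^jf$ is
$M_j$-Lipschitz for $1\le j\le k$, and that $\gamma^2>uM_1$. Let
$V_0\sim\mathcal N(0,uI_d)$ be independent of $X_0$. There are
$h_0,\beta,c,C>0$, depending only on $\gamma,u,m,M_1,\dots,M_k$, such that for
$0<h\le h_0$ and $n\ge0$,
\[
\mathcal W_2(X_n,p)\le c\,e^{-n\beta h}\,\mathcal W_2(X_0,p)+C\,d^{k/2}h^k .
\]
\end{theorem}

Up to a logarithmic factor, $O(\sqrt d/\varepsilon^{1/k})$ steps therefore give an
error of $\varepsilon$.

The only earlier proof that we know of is that of \citet{sojf}, and it has two
long parts. For contractivity, a step is split into three maps whose quadratic
forms are estimated separately. For the local error, both components of the
diffusion and of the scheme are Taylor expanded to three different orders, which
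leaves twelve remainders to bound. We replace these parts with two observations.
\begin{itemize}
\item The difference between two coupled copies of the scheme takes an Euler step,
up to a relative error of $O(h^2)$. One inner product then gives contractivity.
\item Over one step, the exact position and the stages stay within
$O(\sqrt d\,h^{3/2})$ of the smooth path $y_s=x+\phi(s)v$. The square of this
distance is already small enough for order three, so the force only needs to be
linearised about $y_s$. Along $y_s$ itself, we are left with a quadrature error,
and no Taylor coefficient has to be computed.
\end{itemize}
Table \ref{tab} compares the two statements. Unlike \citet{sojf}, we do not write
out the constants, although they depend on the same parameters.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{sojf} & This paper\\
\midrule
Discretisation error & $O(d^{k/2}h^k)$ & $O(d^{k/2}h^k)$\\
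Friction & $\gamma^2\ge4uM_1$ & $\gamma^2>uM_1$\\
Decay rates for $k=1,2,3$ & $\alpha,\ \alpha,\ \alpha/2$ & $\alpha,\ \alpha,\ \alpha$\\
Schemes covered & QUICSORT & QUICSORT and SORT\\
\bottomrule
\end{tabular}
\caption{The two global error bounds. The rates $\alpha$ are compared in Remark
\ref{rem:compare}.}\label{tab}
\end{table}

Several ingredients are not new. Like \citet{sojf}, we follow \citet{ssz} in
combining contractivity of the integrator with local errors at stationarity. The
separate treatment of mean and mean-square errors is due to Milstein
\citep[see][]{mt,lzt}. Our norm, and the dissipation estimate in it, come from
\citet{drd}. \citet{ssz} note that their one-gradient schemes inherit
contractivity from the diffusion when $h$ is small. Variation of constants is the
usual tool for schemes of order one and two, and $y_s$ appears as a predictor in
\citet{lyu}. Finally, the identity \eqref{eq:orth} is the design principle of
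\citet{flo}. We prove every estimate that we use.

Section \ref{sec:notation} fixes notation and puts the diffusion and the scheme in
a common form. Section \ref{sec:analysis} states the main theorem and the three
estimates behind it, and Section \ref{sec:sort} extends it to SORT. The proofs are
given in the appendices.

\section{Notation, definitions and integral form of the method}\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm of a vector and for the operator norm of
a matrix or tensor. We set $t_n:=nh$, $q_t:=(x_t,v_t)$ and $Q_n:=(X_n,V_n)$, and
always take $0<h\le1$.

\subsection{Assumptions on $f$}

Throughout, we fix $k\in\{1,2,3\}$ and assume that
\begin{align}
&f\text{ is $m$-strongly convex, with }m>0,\tag{A.1}\label{A1}\\
&f\text{ is $k$ times differentiable and $\nabla^jf$ is $M_j$-Lipschitz for }
1\le j\le k.\tag{A.2}\label{A2}
\end{align}
The diffusion and the scheme both commute with translations in $x$. We may thus
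place the minimiser of $f$ at the origin, so that $|g(x)|\le uM_1|x|$. A
\emph{constant} is a positive number depending only on
$\gamma,u,m,M_1,\dots,M_k$, and $a\lesssim b$ means that $a\le Cb$ for a
constant $C$.

\subsection{Probability notation}

We take $B$ to be a Brownian motion with respect to a filtration $\{\F_t\}$, and
$q_0,Q_0$ to be $\F_0$-measurable. We always assume $q_0\sim\pi$, so that
$q_t\sim\pi$ for all $t$. Let $\|Z\|_{\L_r}:=\E[|Z|^r]^{1/r}$. The distance
$\mathcal W_2(X,p)$ is the minimum of $\|X'-Y\|_{\L_2}$ over pairs in which $X'$
has the law of $X$ and $Y\sim p$.

For a random vector or matrix $Z$ and a number $a>0$, we write
\[
Z=O(a)\qquad\text{if}\qquad\|Z\|_{\L_r}\le C(r)\,a\ \text{ for every }r\in[1,\infty),
\]
where $C(r)$ is a constant that may also depend on $r$. In particular, such bounds
are uniform in $d$, $h$ and all time variables. They can be multiplied, by
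H\"older's inequality, and integrated in time, by Minkowski's inequality.

\subsection{The variables $W_n$, $H_n$ and $K_n$}\label{sec:WHK}

Let $W_n:=B_{t_{n+1}}-B_{t_n}$, and let
$B^n_s:=B_{t_n+s}-B_{t_n}-\frac shW_n$ be the bridge over the $n$-th step. Then
\[
H_n:=\frac1h\int_0^hB^n_s\,ds,\qquad
K_n:=\frac1{h^2}\int_0^h\Big(\frac h2-s\Big)B^n_s\,ds .
\]
All steps have the same form, so we describe the first. Define the affine path
\[
L_s:=H_0+6K_0+\frac sh(W_0-12K_0)
   =\frac shW_0+H_0+\frac{12}{h}\Big(\frac h2-s\Big)K_0,\qquad 0\le s\le h.
\]
The functions $1$ and $\frac h2-s$ are orthogonal in $L^2[0,h]$, with squared norms
$h$ and $h^3/12$. Hence the last two terms are the orthogonal projection of the
bridge onto affine functions, and $L$ is the projection of $B$. That is,
\begin{equation}\label{eq:orth}
\int_0^h\ell(s)(L_s-B_s)\,ds=0\qquad\text{for every affine function }\ell .
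\end{equation}

\subsection{Integral form of the QUICSORT method}\label{sec:form}

Let $\Gamma(t):\R^d\to\R^{2d}$ be the linear map $z\mapsto(\phi(t)z,\phi'(t)z)$.
Given a starting point $q=(x,v)$ and a path $\omega\in\{B,L\}$, define
\begin{gather*}
y_t:=x+\phi(t)v,\qquad N_t(\omega):=\sigma\int_0^te^{-\gamma(t-s)}\omega_s\,ds,\\
P(\omega):=(x,0)+\Gamma(h)v+\sigma\Gamma(0)B_h
  +\sigma\int_0^h\Gamma'(h-s)\,\omega_s\,ds .
\end{gather*}
Apply variation of constants to \eqref{eq:ULD}, and integrate the Wiener integral
by parts. The diffusion started at $q$ then satisfies
\begin{align}
q_h&=P(B)+\int_0^h\Gamma(h-s)\,g(x_s)\,ds,\label{eq:exact}\\
x_t&=y_t+N_t(B)+\int_0^t\phi(t-s)\,g(x_s)\,ds.\label{eq:exactx}
\end{align}
Write the scheme as $Q_{n+1}=\Phi_n(Q_n)$, and let $Z_1,Z_2$ denote the stages
$X_0^{(1)},X_0^{(2)}$ computed from $q$. With nodes $s_1=\lambda_-h$,
$s_2=\lambda_+h$ and weights $w_1=w_2=h/2$, Definition \ref{def:Q} reads
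\begin{gather}
\Phi_0(q)=P(L)+\sum_iw_i\,\Gamma(h-s_i)\,g(Z_i),\label{eq:scheme}\\
Z_1=y_{s_1}+N_{s_1}(L),\qquad Z_2=y_{s_2}+N_{s_2}(L)+h\phi(h/3)\,g(Z_1).
\label{eq:stages}
\end{gather}
To check this, note that $L_0=H_0+6K_0$, $\sigma L'=\xi_0$ and
$L_h-B_h=H_0-6K_0$, and that integration by parts gives
\[
N_t(L)=\sigma\phi(t)L_0+\psi(t)\xi_0,\qquad
\sigma\int_0^h\phi''(h-s)L_s\,ds=\sigma(e^{-\gamma h}L_0-L_h)+\phi(h)\xi_0 .
\]
Lastly, since $\lambda_-+\lambda_+=1$ and $\lambda_-^2+\lambda_+^2=\frac23$,
\begin{equation}\label{eq:quad}
\sum_iw_i\,\chi(s_i)=\int_0^h\chi(s)\,ds\qquad
\text{for every polynomial $\chi$ of degree at most two.}
\end{equation}

\section{Error analysis of the QUICSORT method}\label{sec:analysis}

We can now state the main theorem, which covers the three levels of smoothness
together.

\begin{theorem}[Global error bound]\label{thm:global}
Assume \eqref{A1}, \eqref{A2} and $\gamma^2>uM_1$, and set
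\[
\alpha_0:=\frac1\gamma\min\big(\gamma^2-uM_1,\ um\big).
\]
Let the scheme $\{Q_n\}$ and the stationary diffusion $\{q_t\}$ be driven by the
same Brownian motion. There are $c,K>0$ depending only on $\gamma,u,m,M_1$, and a
constant $C_k$, with the following property. If $0<h\le1$ and
$\alpha:=\alpha_0-Kh\ge0$, then for all $n\ge0$,
\begin{equation}\label{eq:global}
\|Q_n-q_{t_n}\|_{\L_2}\le c\,e^{-n\alpha h}\,\|Q_0-q_0\|_{\L_2}+C_k\,d^{k/2}h^k .
\end{equation}
\end{theorem}

\begin{remark}\label{rem:compare}
Taking $V_0=v_0$ and keeping only the position on the left of \eqref{eq:global}
gives the three bounds in the main theorem of \citet[Section 3]{sojf}. Their rate
has a further term, $\lambda_-\gamma^2-\frac12u(M_1-m)$, inside the minimum, and is
halved when $k=3$. Both changes weaken the bound. Their statement is phrased for
$0<h\le1$, but its proof takes $h$ small enough that $\alpha>0$. Remark
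\ref{rem:unstable} shows that a restriction of this kind is necessary. The
Wasserstein bound in their introduction is derived from their main theorem, and so
carries its conditions on $\gamma$, $h$ and $V_0$. Theorem \ref{thm:W2} makes such
conditions explicit.
\end{remark}

Theorem \ref{thm:global} is proved in Appendix \ref{app:global}, starting from the
decomposition
\begin{equation}\label{eq:split}
Q_{n+1}-q_{t_{n+1}}
=\underbrace{\Phi_n(Q_n)-\Phi_n(q_{t_n})}_{=:\,S_n}
+\underbrace{\Phi_n(q_{t_n})-q_{t_{n+1}}}_{=:\,R_n}.
\end{equation}
The term $S_n$ is controlled by contractivity. The local error $R_n$ is made from a
point with law $\pi$, so we never need moment bounds for the chain itself.

\subsection{Exponential contractivity}

Let $\langle\cdot,\cdot\rangle_*$ be the inner product on $\R^{2d}$ with norm
\[
|(x,v)|_*^2:=|v|^2+|\gamma x+v|^2 .
\]
This norm is equivalent to the Euclidean one, with constants depending only on
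$\gamma$.

\begin{theorem}[Contractivity]\label{thm:contract}
There is $K>0$, depending only on $\gamma,u,M_1$, such that for every Brownian path
and all $q,\tilde q\in\R^{2d}$, the differences $\Delta:=q-\tilde q$ and
$S:=\Phi_n(q)-\Phi_n(\tilde q)$ satisfy
\[
|S|_*^2\le(1-2\alpha_0h+Kh^2)\,|\Delta|_*^2\qquad\text{and}\qquad
|S-\Delta|_*\lesssim h\,|\Delta|_* .
\]
\end{theorem}
We prove this in Appendix \ref{app:contract}.

\subsection{Global $\L_r$ bounds}

The dimension enters only through the following standard bounds, which are proved
in Appendix \ref{app:prelim}.

\begin{theorem}[Moment bounds]\label{thm:moments}
For $t\ge0$, both $q_t$ and $g(x_t)$ are $O(\sqrt d)$. For $0\le s\le h$, both
$B_s$ and $L_s$ are $O(\sqrt{dh})$.
\end{theorem}

\subsection{Local error estimates}

The local error may be larger than its conditional mean by a factor of $h^{-1/2}$
without affecting the global order. We therefore bound the two at once.

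\begin{theorem}[Local error bound]\label{thm:local}
For all $n\ge0$,
\[
\big\|\E[R_n\mid\F_{t_n}]\big\|_{\L_2}+\sqrt h\,\|R_n\|_{\L_2}
\lesssim d^{k/2}h^{k+1}.
\]
\end{theorem}
We prove this in Appendix \ref{app:local}.

\section{Application to the SORT method}\label{sec:sort}

The SORT method \citep[Definition 1.2]{flo} is built on Simpson's rule, with nodes
$(s_i)=(0,\frac h2,h)$ and weights $(w_i)=(\frac h6,\frac{2h}3,\frac h6)$. In the
notation of Section \ref{sec:form}, its stages are
\begin{gather*}
Z_1=x,\qquad Z_2=y_{h/2}+N_{h/2}(L)+\psi(h/2)\,g(Z_1),\\
Z_3=y_h+N_h(L)+\tfrac13\psi(h)\big(g(Z_1)+2g(Z_2)\big).
\end{gather*}
The new position is $Z_3$, and the new velocity is the second component of the
right side of \eqref{eq:scheme}, formed with these nodes, weights and stages.
\citet{flo} conjectured a complexity of $O(\sqrt d/\varepsilon^{1/k})$, up to
logarithms. \citet{sojf} name contractivity as the reason that their analysis
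covers QUICSORT but not SORT. Our argument handles both schemes, as Appendix
\ref{app:sort} shows.

\begin{theorem}[Convergence of SORT]\label{thm:sort}
Theorems \ref{thm:W2} and \ref{thm:global} also hold for the SORT method.
\end{theorem}

\section{Conclusion and future work}

We have traced the third order convergence of QUICSORT to three facts. The path $L$
is the affine projection of $B$, the quadrature is exact for quadratics, and the
coefficient $\frac13$ in the second stage satisfies
$\frac h2\cdot\frac{h^2}3=\int_0^h\frac{s^2}2\,ds$. The third derivative of $f$ is
needed only for a quadrature error along a noise-free path.

We have not sought a good dependence on the condition number $M_1/m$, and a
perturbative proof of contractivity is poorly suited to that purpose. It would be
interesting to combine our local error analysis with sharper contraction estimates,
such as those obtained for one-gradient schemes by \citet{ssz}.

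\appendix

\section{Preliminary results}\label{app:prelim}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Let $Z\sim p$ and $r\ge2$. Strong convexity gives
$m|z|^2\le\langle\nabla f(z),z\rangle$, and it gives $p$ Gaussian tails. We may
therefore integrate by parts and use Jensen's inequality to obtain
\[
m\,\E|Z|^r\le\E\big\langle\nabla f(Z),|Z|^{r-2}Z\big\rangle
=(d+r-2)\,\E|Z|^{r-2}\le(d+r-2)\,\|Z\|_{\L_r}^{r-2}.
\]
So $\|Z\|_{\L_r}^2\le(d+r-2)/m$, and $x_t$ and $g(x_t)$ are $O(\sqrt d)$. With the
potential $|z|^2/2$, the same calculation shows that a standard Gaussian vector is
$O(\sqrt d)$. Scaling gives the bounds for $v_t$ and $B_s$. By their definitions,
$W_0,H_0,K_0$ and $L_s$ are then $O(\sqrt{dh})$.
\end{proof}

\begin{lemma}\label{lem:mvt}
For all $z,\tilde z\in\R^d$, there is a symmetric matrix $A$ with eigenvalues in
$[m,M_1]$ such that $g(z)-g(\tilde z)=-uA(z-\tilde z)$.
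\end{lemma}
\begin{proof}
If $f$ is smooth, average $\nabla^2f$ over the segment from $\tilde z$ to $z$. In
general, mollify $f$, which preserves $m$ and $M_1$, and take a convergent
subsequence of the resulting matrices.
\end{proof}

\section{Exponential contractivity}\label{app:contract}

\begin{proof}[Proof of Theorem \ref{thm:contract}]
The implied constants in this proof depend only on $\gamma,u,M_1$. Take $n=0$,
write $\Delta=(a,b)$, and let $Z_i,\tilde Z_i$ be the stages computed from
$q,\tilde q$. The noise terms in \eqref{eq:stages} cancel and $g$ is Lipschitz, so
\begin{equation}\label{eq:stagediff}
|Z_i-\tilde Z_i-a|\lesssim h\,|\Delta| .
\end{equation}
By Lemma \ref{lem:mvt}, $g(Z_i)-g(\tilde Z_i)=-uA_i(Z_i-\tilde Z_i)$. The average
$A:=h^{-1}\sum_iw_iA_i$ is again symmetric with eigenvalues in $[m,M_1]$. Since
$\Gamma(h)=\Gamma(0)+h\Gamma'(0)+O(h^2)$ and $\Gamma(h-s_i)=\Gamma(0)+O(h)$, it
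follows from \eqref{eq:scheme} that
\begin{equation}\label{eq:euler}
|S-\Delta-hU|\lesssim h^2|\Delta|,\qquad\text{where}\quad U:=(b,\,-\gamma b-uAa).
\end{equation}
As $|U|\lesssim|\Delta|$, this proves the second claim and shows that
$|S|_*^2\le|\Delta|_*^2+2h\langle\Delta,U\rangle_*+Kh^2|\Delta|_*^2$ for some $K$.
Now put $z:=\gamma a+b$, so that $|\Delta|_*^2=|b|^2+|z|^2$. By the symmetry of $A$,
\begin{align*}
\langle\Delta,U\rangle_*
&=-\gamma|b|^2-\frac u\gamma\big\langle A(z-b),z+b\big\rangle\\
&=-\gamma|b|^2+\frac u\gamma\langle Ab,b\rangle-\frac u\gamma\langle Az,z\rangle
\le-\alpha_0|\Delta|_*^2 .\qedhere
\end{align*}
\end{proof}

\section{Local error bounds}\label{app:local}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By stationarity we may take $n=0$. Write $q_0=(x,v)$ and define the norm
\[
\tn Z:=\big\|\E[Z\mid\F_0]\big\|_{\L_2}+\sqrt h\,\|Z\|_{\L_2}.
\]
We always have $\tn Z\le2\|Z\|_{\L_2}$. If $Z$ is \emph{centred}, meaning that
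$\E[Z\mid\F_0]=0$, then $\tn Z=\sqrt h\,\|Z\|_{\L_2}$. Let
\[
F(s):=\Gamma(h-s)\,g(y_s),\qquad D(s,Z):=\Gamma(h-s)\big(g(Z)-g(y_s)\big).
\]
Subtracting \eqref{eq:exact} from \eqref{eq:scheme} gives $R_0=E_1+E_2+E_3$, where
\begin{gather*}
E_1:=\sigma\int_0^h\Gamma'(h-s)(L_s-B_s)\,ds,\qquad
E_2:=\sum_iw_iF(s_i)-\int_0^hF(s)\,ds,\\
E_3:=\sum_iw_iD(s_i,Z_i)-\int_0^hD(s,x_s)\,ds .
\end{gather*}
We bound these in turn, using Theorem \ref{thm:moments} throughout.

\medskip\noindent\textbf{Step 1: the noise.}
By \eqref{eq:orth}, we may subtract from $\Gamma'(h-s)$ its affine Taylor
polynomial in $s$, which leaves $O(h^2)$. So $E_1=O(\sqrt d\,h^{7/2})$. As $E_1$ is
centred, $\tn{E_1}\lesssim\sqrt d\,h^4$.

\medskip\noindent\textbf{Step 2: the force along $y$.}
By the product and chain rules,
\[
F^{(k-1)}(s)=\sum_{j=0}^{k-1}b_j(s)\,\nabla^jg(y_s)\,v^{\otimes j},
\]
where the matrices $b_j(s)$ are built from derivatives of $\Gamma$ and $\phi$, so
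that $|b_j|+|b_j'|\lesssim1$. By \eqref{A2}, each $\nabla^jg$ in this sum is
Lipschitz, and is bounded if $j\ge1$. Also $|g(y_s)|\lesssim|q_0|$ and
$|y_s'|\le|v|$. Hence the Lipschitz constant of $F^{(k-1)}$ on $[0,h]$ is
$\lesssim(1+|q_0|)^k=O(d^{k/2})$. It follows that $F$ differs from its Taylor
polynomial of degree $k-1\le2$ by $O(d^{k/2}h^k)$. By \eqref{eq:quad}, this
polynomial contributes nothing to $E_2$, and so $\tn{E_2}\lesssim d^{k/2}h^{k+1}$.

\medskip\noindent\textbf{Step 3: the deviation from $y$.}
Each pair $(s,Z)$ appearing in $E_3$ satisfies
\begin{equation}\label{eq:dev}
Z-y_s=N_s(\omega)+\theta\,g(x)+O(\sqrt d\,h^3),
\end{equation}
where $(\omega,\theta)=(B,s^2/2)$ for $Z=x_s$, and $(\omega,\theta)=(L,\theta_i)$
for $Z=Z_i$, with $\theta_1=0$ and $\theta_2=h^2/3$. To see this, note that
$N_s(\omega)=O(\sqrt d\,h^{3/2})$, and that $x_s-x=\int_0^sv_t\,dt$ and $Z_1-x$ are
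$O(\sqrt d\,h)$. Thus $g(x_s)$ and $g(Z_1)$ equal $g(x)+O(\sqrt d\,h)$. Inserting
this and $\phi(t)=t+O(h^2)$ into the force terms of \eqref{eq:exactx} and
\eqref{eq:stages} gives \eqref{eq:dev}.

In particular, $Z-y_s=O(\sqrt d\,h^{3/2})$. As $g$ is Lipschitz,
$\tn{E_3}\lesssim\sqrt d\,h^{5/2}$, which is enough when $k=1$.

Now let $k\ge2$, so that $\nabla g$ is bounded and Lipschitz. The matrices
$J_s:=\Gamma(h-s)\nabla g(y_s)$ and $J:=\Gamma(0)\nabla g(x)$ are bounded and
$\F_0$-measurable. With $I_s(\omega):=\sigma\int_0^s\omega_t\,dt$, we have
\begin{equation}\label{eq:freeze}
J_s-J=O(\sqrt d\,h),\qquad N_s(\omega)-I_s(\omega)=O(\sqrt d\,h^{5/2}).
\end{equation}
Linearising $g$ at $y_s$ gives $D(s,Z)=J_s(Z-y_s)+O(dh^3)$. So by \eqref{eq:dev} and
\eqref{eq:freeze},
\begin{equation}\label{eq:lin}
D(s,Z)=J\big(I_s(\omega)+\theta\,g(x)\big)
+\big[J_sN_s(\omega)-JI_s(\omega)\big]+O(dh^3).
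\end{equation}
The first term cancels exactly in $E_3$. Indeed, $I_s(L)$ is quadratic in $s$, so
\eqref{eq:quad} and \eqref{eq:orth} give
\[
\sum_iw_iI_{s_i}(L)-\int_0^hI_s(B)\,ds=\sigma\int_0^h(h-t)(L_t-B_t)\,dt=0,
\]
while
\begin{equation}\label{eq:order}
\sum_iw_i\theta_i=\frac{h^3}6=\int_0^h\frac{s^2}2\,ds .
\end{equation}
The square bracket in \eqref{eq:lin} is $O(dh^{5/2})$ by \eqref{eq:freeze}. It is
linear in $B$ with $\F_0$-measurable coefficients, and hence centred. The last two
terms of \eqref{eq:lin} therefore have $\tn{\cdot}$-norm $\lesssim dh^3$, and so
$\tn{E_3}\lesssim dh^4\le d^{k/2}h^{k+1}$. Adding the three bounds completes the
proof.
\end{proof}

\section{Global error bounds}\label{app:global}

\begin{proof}[Proof of Theorem \ref{thm:global}]
Take $K$ from Theorem \ref{thm:contract}, and set
\[
\Delta_n:=Q_n-q_{t_n},\qquad e_n:=\big(\E|\Delta_n|_*^2\big)^{1/2},\qquad
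\delta:=d^{k/2}h^k,\qquad\rho:=e^{-(\alpha_0-Kh/2)h}.
\]
We may assume that $e_0<\infty$. Since $Kh\le\alpha_0$, we have
$e^{-\alpha_0h}\le\rho\le e^{-\alpha_0h/2}$, and so $\rho^{-1}\lesssim1$ and
$h\lesssim1-\rho\lesssim h$. Square \eqref{eq:split} and use that $\Delta_n$ is
$\F_{t_n}$-measurable. Theorems \ref{thm:contract} and \ref{thm:local} and the
Cauchy--Schwarz inequality give a constant $C$ such that
\begin{align*}
e_{n+1}^2&=\E|S_n|_*^2+2\,\E\big\langle\Delta_n,\E[R_n\mid\F_{t_n}]\big\rangle_*
+2\,\E\langle S_n-\Delta_n,R_n\rangle_*+\E|R_n|_*^2\\
&\le\rho^2e_n^2+Ch\delta\,(e_n+\delta).
\end{align*}
Recursions of this type are treated by \citet{dk}. Here it is quickest to put
$a_n:=(e_n^2+\delta^2)^{1/2}$. Since $e_n,\delta\le a_n$, there is a constant $C'$
with
\[
a_{n+1}^2\le\rho^2a_n^2+(1-\rho^2+2Ch)\,\delta a_n\le(\rho\,a_n+C'h\delta)^2 .
\]
Taking square roots and summing a geometric series,
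\[
e_n\le a_n\le\rho^n(e_0+\delta)+\frac{C'h}{1-\rho}\,\delta
\le e^{-n\alpha h}e_0+C''\delta
\]
for a constant $C''$. The equivalence of $|\cdot|_*$ and $|\cdot|$ now yields
\eqref{eq:global}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:W2}]
Couple $X_0$ optimally with $x_0\sim p$, and take $v_0=V_0$ independent of this
pair. Then $q_0\sim\pi$ and $\|Q_0-q_0\|_{\L_2}=\mathcal W_2(X_0,p)$. Since
$x_{t_n}\sim p$, the claim follows from \eqref{eq:global} with
$h_0=\min(1,\alpha_0/(2K))$ and $\beta=\alpha_0/2$.
\end{proof}

\begin{remark}[The step size must be restricted]\label{rem:unstable}
Take $d=1$, $f(x)=x^2/2$, $u=\gamma^2/4$, $h=1$ and $Q_0=q_0$. Then
$Q_{n+1}=GQ_n+\zeta_n$, where $G$ is a $2\times2$ matrix and $\{\zeta_n\}$ is
independent of $Q_0$. As $\gamma\to\infty$, Definition \ref{def:Q} shows that
$G_{11}=1-\gamma/4+\gamma^2/32+o(1)$, that $G_{12}$ grows at most polynomially, and
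that the second row of $G$ is exponentially small. For large $\gamma$, the trace
forces an eigenvalue $\mu$ with $|\mu|>1>|G_{22}|$, whose eigenvector must have a
non-zero first entry. The first row of $G^n$ is thus unbounded in $n$. As $Q_0$ has
a non-singular covariance, $\operatorname{Var}(X_n)$ is unbounded too. So no error
bound that is uniform in $n$ can hold for every $h\le1$, even when
$\gamma^2\ge4uM_1$.
\end{remark}

\section{Error bounds for the SORT method}\label{app:sort}

\begin{proof}[Proof of Theorem \ref{thm:sort}]
For a map of the form \eqref{eq:scheme} with positive weights, Appendices
\ref{app:contract} and \ref{app:local} use the nodes, weights and stages only
through \eqref{eq:quad}, \eqref{eq:stagediff}, \eqref{eq:dev} and
\eqref{eq:order}, with deterministic $\theta_i=O(h^2)$. Simpson's rule satisfies
\eqref{eq:quad}. Since $g$ is Lipschitz, $\psi(t)=t^2/2+O(h^3)$ on $[0,h]$ and
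$Z_2-x=O(\sqrt d\,h)$, the SORT stages satisfy \eqref{eq:stagediff} and
\eqref{eq:dev} with $(\theta_i)=(0,\frac{h^2}8,\frac{h^2}2)$. Then
$\sum_iw_i\theta_i=\frac{h^3}{12}+\frac{h^3}{12}$, which is \eqref{eq:order}.

A SORT step equals the right side of \eqref{eq:scheme} plus $(T,0)$, where
$T:=\tau_1g(Z_1)+\tau_2g(Z_2)$ and
\[
\tau_1:=\frac{\psi(h)}3-\frac{h\phi(h)}6=\frac{\gamma h^3}{36}+O(h^4),\qquad
\tau_2:=\frac{2\psi(h)}3-\frac{2h\phi(h/2)}3=-\frac{\gamma h^3}{36}+O(h^4).
\]
As a function of $q$, the term $T$ has Lipschitz constant $\lesssim h^3$, so
\eqref{eq:euler} still holds. At stationarity,
$T=\frac{\gamma h^3}{36}\big(g(Z_1)-g(Z_2)\big)+O(\sqrt d\,h^4)=O(\sqrt d\,h^4)$.
Theorems \ref{thm:contract} and \ref{thm:local} therefore hold for SORT, and the
two proofs in Appendix \ref{app:global} apply unchanged.
\end{proof}

\end{document}
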